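# Exact Likelihood Acquired Directions for Two Populations, and Hardness for Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Forzani (2009) estimate the central subspace by maximizing a normal likelihood over a Grassmann manifold, where it can have several local maxima. We solve this problem for two populations with nonsingular sample covariance matrices. For any number of predictors and any reduced dimension $d$, a global maximizer is obtained from the eigenvectors of a bordered symmetric matrix with a single free entry. For rational data, the maximum can be reached to within $\epsilon$ in time polynomial in the length of the data and in $\log(1/\epsilon)$. The same construction gives the best linear reductions of two normal populations with unequal means and unequal covariance matrices, using one free scalar for the Kullback–Leibler divergence and two for the Bhattacharyya and Chernoff distances. With three populations, $n$ observations and $d$ part of the input, the maximized log likelihood is NP-hard to approximate to within a small constant multiple of $nd$, even when the sample means coincide.

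**Key Words:** Bhattacharyya distance, Central subspace, Eigenvalue interlacing, Grassmann manifolds, Heteroscedastic discriminant analysis.

## 1 Introduction

The central subspace $\mathcal S_{Y|\mathbf X}$ is spanned by the fewest linear combinations of $\mathbf X\in\mathbb R^p$ that carry all of its information about a response $Y$. Cook and Forzani (2009) derived its maximum likelihood estimator when $Y\in\{1,\dots,h\}$ and $\mathbf X\mid(Y=y)$ is normal, and named the method LAD (likelihood acquired directions). If $\boldsymbol\eta$ is a basis matrix for a $d$-dimensional subspace $\mathcal S$, their log likelihood is

$$
L_d(\mathcal S)=-\frac{np}{2}(1+\log 2\pi)-\frac n2\log|\tilde{\boldsymbol\Sigma}|+\frac n2\log|\boldsymbol\eta^T\tilde{\boldsymbol\Sigma}\boldsymbol\eta|-\sum_{y=1}^h\frac{n_y}{2}\log|\boldsymbol\eta^T\tilde{\boldsymbol\Delta}_y\boldsymbol\eta|. \tag{1}
$$

Here $\tilde{\boldsymbol\Sigma}$ is the overall sample covariance matrix and $\tilde{\boldsymbol\Delta}_y$ is that of the $n_y$ cases with $Y=y$, with divisors $n$ and $n_y$. The same objective arises in heteroscedastic discriminant analysis (Kumar and Andreou, 1998) and in information discriminant analysis (Nenadic, 2007).

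The estimator, the likelihood ratio tests for $d$ and the information criteria are all defined through the global maximum of (1). Cook and Forzani found no closed form for it and reported multiple local maxima. They used Newton iteration from a moment estimator, which does not guarantee the global maximum in a given sample. A ratio of two determinants is maximized by an eigenvalue computation, and its local optima are well understood (Hauser, Eftekhari and Matzinger, 2018). But (1) has three determinants already when $h=2$.

For two populations the difficulty is much older than LAD. Choosing $d$ linear features to maximize a distance between two normal distributions has been studied since the 1960s, and exact solutions are known in three cases:

- With equal covariance matrices, Fisher's direction suffices.
- With equal means, one takes extreme generalized eigenvectors (Kadota and Shepp, 1967; Dwivedi, Wang and Tajer, 2022).
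- With $d=1$, it suffices to search a one-parameter family of directions (Anderson and Bahadur, 1962; Peterson and Mattson, 1966).

The general case has been treated by suboptimal two-stage rules (Fukunaga, 1990, Ch. 10), by surrogate eigenvalue criteria (Loog and Duin, 2004) and by gradient ascent (Rueda and Herrera, 2008). We know of no earlier exact solution for it.

We give such a solution here, for LAD and for the Chernoff, Bhattacharyya and Kullback–Leibler criteria. The only assumption is that both covariance matrices are nonsingular. For LAD, the search over a manifold of dimension $d(p-d)$ becomes the minimization of an explicit function of one variable, which can be done globally in polynomial time. We also show that the LAD problem is NP-hard in the worst case for every fixed $h\ge3$, when $p$ and $d$ are allowed to grow.

The solution comes from an invariance. The mean difference can be absorbed into a covariance matrix as a border, and the corner entry of the bordered matrix cancels from the loss in likelihood. For any competing subspace we can therefore choose that entry so that one of its $d+1$ eigenvalues carries no information. Interlacing then controls the other $d$. Bordered matrices and their interlacing properties are classical (Golub, 1973), and the last step parallels the use of Poincaré's separation theorem for equal means.

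Section 2 gives the algebraic theorem on which the positive results rest. It is applied to LAD in Section 3 and to distances between normal populations in Section 4. Section 5 treats three or more populations, and Section 6 discusses what remains open. Proofs are collected in the appendix.

Throughout, $1\le d<p$ and $q=p-d$. The set of $d$-dimensional subspaces of $\mathbb R^p$ is $\mathcal G_{(d,p)}$, and $\mathbf Q_{\mathcal S}$ is the orthogonal projection onto $\mathcal S^\perp$. For a symmetric matrix $\mathbf T$, a vector $\boldsymbol\delta$ and an orthonormal basis matrix $\boldsymbol\eta$ of $\mathcal S$, we write $\mathbf T_{\mathcal S}=\boldsymbol\eta^T\mathbf T\boldsymbol\eta$ and $\boldsymbol\delta_{\mathcal S}=\boldsymbol\eta^T\boldsymbol\delta$. A scalar function acts on a symmetric matrix through its eigenvalues.

## 2 Algebraic Results

Fix a symmetric $\mathbf T\in\mathbb R^{p\times p}$ with eigenvalues in $(0,1)$, a vector $\boldsymbol\delta\in\mathbb R^p$, and numbers $f\in(0,1)$ and $\gamma>0$. Let

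$$
\phi(z)=f\log\frac fz+(1-f)\log\frac{1-f}{1-z},\qquad 0<z<1,
$$

with $\phi(z)=+\infty$ for all other $z$. This function is convex and nonnegative, and it vanishes only at $z=f$. For a subspace $\mathcal S$ put $\gamma_{\mathcal S}=\gamma-\|\mathbf Q_{\mathcal S}\boldsymbol\delta\|^2$, and define the *loss*

$$
\ell(\mathcal S)=\log(\gamma/\gamma_{\mathcal S})+\operatorname{tr}\phi(\mathbf T)-\operatorname{tr}\phi(\mathbf T_{\mathcal S}), \tag{2}
$$

with $\ell(\mathcal S)=+\infty$ if $\gamma_{\mathcal S}\le0$. In the applications, the first term measures the location information lost by reducing to $\mathcal S$, and the other two measure the covariance information lost.

Let $\mathbf R=\{\mathbf T(\mathbf I_p-\mathbf T)\}^{1/2}$ and $\mathbf g=\gamma^{-1/2}\mathbf R\boldsymbol\delta$. For $\tau\in\mathbb R$ define the bordered matrix

$$
\mathbf B(\tau)=\begin{pmatrix}\mathbf T&\mathbf g\\ \mathbf g^T&\tau\end{pmatrix}\in\mathbb R^{(p+1)\times(p+1)}. \tag{3}
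$$

Each $\tau\in\mathbb R\cup\{\infty\}$ produces $d$ directions in $\mathbb R^p$ as follows.

- For finite $\tau$, take an orthonormal eigenbasis of $\mathbf B(\tau)$, discard $q+1$ of its vectors and retain the other $d$. A retained eigenvector $(\mathbf v^T,s)^T$, with $\mathbf v\in\mathbb R^p$, gives the direction $\mathbf R^{-1}\mathbf v$.
- For $\tau=\infty$, take an orthonormal eigenbasis of $\mathbf T$ and discard $q+1$ of its vectors. The directions are $\boldsymbol\delta$ and the $d-1$ retained eigenvectors.

A *candidate* is any $d$-dimensional subspace containing the $d$ directions. When they are linearly independent it is their span.

Let $\mathcal S(\tau)$ be a candidate obtained by discarding the $q+1$ eigenvalues with the smallest values of $\phi$, with ties broken arbitrarily. Let $H(\tau)$ be the sum of those $q+1$ values of $\phi$. As $|\tau|\to\infty$, one eigenvalue of $\mathbf B(\tau)$ diverges and the others tend to those of $\mathbf T$. Hence $H$ is a continuous map from the circle $\mathbb R\cup\{\infty\}$ to $[0,\infty]$. Since $H(\infty)<\infty$, it attains a finite minimum.

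**Theorem 1** *For every $\mathbf T$, $\boldsymbol\delta$, $f$ and $\gamma$ as above,*

$$
\min_{\mathcal S\in\mathcal G_{(d,p)}}\ell(\mathcal S)=\min_{\tau\in\mathbb R\cup\{\infty\}}H(\tau).
$$

*If $\hat\tau$ minimizes $H$, then $\mathcal S(\hat\tau)$ minimizes $\ell$.*

The theorem allows repeated eigenvalues and any position of $\boldsymbol\delta$. It follows at once from the next two propositions. The first bounds the loss of a candidate.

**Proposition 1** *Let $\tau\in\mathbb R\cup\{\infty\}$, and suppose that the $q+1$ discarded eigenvalues $z_j$, $j\in J$, lie in $(0,1)$. Then every corresponding candidate satisfies $\ell(\mathcal S)\le\sum_{j\in J}\phi(z_j)$.*

The second says that no subspace does better than the best of these bounds.

**Proposition 2** *Every $\mathcal S\in\mathcal G_{(d,p)}$ satisfies $\ell(\mathcal S)\ge\min_\tau H(\tau)$.*

## 3 Estimation of $\mathcal S_{Y|\mathbf X}$ with Two Populations

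### 3.1 The LAD estimator and the likelihood ratio statistic

Let $h=2$, and suppose that $\tilde{\boldsymbol\Delta}_1$ and $\tilde{\boldsymbol\Delta}_2$ are nonsingular. Put $f=n_1/n$ and $\tilde{\boldsymbol\Delta}=f\tilde{\boldsymbol\Delta}_1+(1-f)\tilde{\boldsymbol\Delta}_2$, and set

$$
\mathbf T=f\tilde{\boldsymbol\Delta}^{-1/2}\tilde{\boldsymbol\Delta}_1\tilde{\boldsymbol\Delta}^{-1/2},\qquad
\boldsymbol\delta=\{f(1-f)\}^{1/2}\tilde{\boldsymbol\Delta}^{-1/2}(\bar{\mathbf X}_1-\bar{\mathbf X}_2). \tag{4}
$$

For the predictor $\tilde{\boldsymbol\Delta}^{-1/2}\mathbf X$, the three covariance matrices in (1) are $\mathbf I_p+\boldsymbol\delta\boldsymbol\delta^T$, $\mathbf T/f$ and $(\mathbf I_p-\mathbf T)/(1-f)$. Apart from a constant that depends on neither $\mathcal S$ nor $d$, we therefore have

$$
(2/n)L_d(\tilde{\boldsymbol\Delta}^{-1/2}\mathcal S)=\log(1+\|\boldsymbol\delta_{\mathcal S}\|^2)+\operatorname{tr}\phi(\mathbf T_{\mathcal S}).
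$$

Let $\hat L_d$ denote the maximum of $L_d$, and $\hat L_p$ the value of (1) at $\mathcal S=\mathbb R^p$. With $\gamma=1+\|\boldsymbol\delta\|^2$, the last display gives $2\{\hat L_p-L_d(\tilde{\boldsymbol\Delta}^{-1/2}\mathcal S)\}=n\ell(\mathcal S)$. Theorem 1 now yields the estimator.

**Theorem 2** *Let $h=2$ and let both sample covariance matrices be nonsingular. Define $\mathbf T$ and $\boldsymbol\delta$ by (4), take $\gamma=1+\|\boldsymbol\delta\|^2$, and let $\hat\tau$ minimize $H$. Then $\tilde{\boldsymbol\Delta}^{-1/2}\mathcal S(\hat\tau)$ is a global maximizer of (1), and the likelihood ratio statistic for dimension $d$ is*

$$
\Lambda(d)=2(\hat L_p-\hat L_d)=nH(\hat\tau).
$$

This is a statement about the objective function, so it holds whether or not the data are normal. The matrix $\mathbf B(\tau)$ does not involve $d$. One sweep over $\tau$ therefore gives the test statistics and information criteria for all dimensions.

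The directions have a simple form in the original scale. Suppose that $\hat\tau$ is finite and that a retained eigenvalue $z$ is not an eigenvalue of $\mathbf T$. The first block row of (3) shows that the corresponding direction is proportional to

$$
(f\tilde{\boldsymbol\Delta}_1-z\tilde{\boldsymbol\Delta})^{-1}(\bar{\mathbf X}_1-\bar{\mathbf X}_2). \tag{5}
$$

This is a discriminant of the Anderson–Bahadur form. The $d$ values of $z$ need not be searched for separately, because they are eigenvalues of one matrix.

### 3.2 Global optimization

After $\mathbf T$ is diagonalized, $\mathbf B(\tau)$ is an arrowhead matrix and $H$ is inexpensive to evaluate and plot. The next proposition shows that its global minimum can be found with a guarantee. It needs no assumption of unimodality, eigenvalue gaps or good conditioning.

**Proposition 3** *Let $h=2$ and $0<\epsilon<1$. Suppose that the data are rational numbers of total binary length $b$ and that both sample covariance matrices are nonsingular. A rational basis of a subspace $\mathcal S\in\mathcal G_{(d,p)}$ with $L_d(\mathcal S)\ge\hat L_d-\epsilon$ can be computed in time polynomial in $b$ and $\log(1/\epsilon)$.*

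### 3.3 Comparison with earlier solutions

If the sample means are equal, then $\mathbf g=0$ and $\hat\tau=f$ is optimal. Theorem 2 then retains the $d$ eigenvectors of $\mathbf T$ with the largest values of $\phi$, which is the classical solution. If the covariance matrices are equal, then $\mathbf T=f\mathbf I_p$ and $H(\infty)=0$, and we recover Fisher's direction.

When both differ, it is natural to use $d$ eigenvectors of $\mathbf T$, or to combine Fisher's direction with $d-1$ of them. Neither rule is optimal. For example, take

$$
p=3,\quad d=2,\quad f=1/2,\quad \mathbf T=\operatorname{diag}(.1,.5,.9),\quad \boldsymbol\delta=(1,1,1)^T.
$$

The two extreme eigenvectors have loss $.288$. Fisher's direction with either of them has loss $.424$. The eigenvalues of $\mathbf B(1/2)$ are $1/2+x$, where $x^4-.2675x^2+.01=0$. Discarding the two that are closest to $1/2$ gives a subspace with loss at most $H(1/2)\approx.198$.

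## 4 Chernoff, Bhattacharyya and Kullback–Leibler Criteria

Consider two populations $N(\boldsymbol\mu_y,\boldsymbol\Delta_y)$ with $\boldsymbol\Delta_y>0$, and let $k_y$ be the density of $\boldsymbol\eta^T\mathbf X$ in population $y$. For $\mathcal S=\operatorname{span}(\boldsymbol\eta)$ and $f\in(0,1)$, the Chernoff distance and the Kullback–Leibler divergence after reduction are

$$
C_f(\mathcal S)=-\log\int k_1^{1-f}k_2^{f},\qquad K(\mathcal S)=\int k_1\log(k_1/k_2).
$$

The Bhattacharyya distance is $C_{1/2}$. These quantities determine the optimal error exponents for distinguishing the populations from repeated observations of the reduced predictor.

For $C_f$, define $\boldsymbol\Delta=f\boldsymbol\Delta_1+(1-f)\boldsymbol\Delta_2$, and define $\mathbf T$ and $\boldsymbol\delta$ by (4) with population moments. We write $H_\gamma$ and $\mathcal S_\gamma(\tau)$ to show the dependence on $\gamma$.

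For $K$, put $\mathbf T_0=\boldsymbol\Delta_2^{-1/2}\boldsymbol\Delta_1\boldsymbol\Delta_2^{-1/2}$ and $\boldsymbol\delta_0=\boldsymbol\Delta_2^{-1/2}(\boldsymbol\mu_1-\boldsymbol\mu_2)$. Let $\psi(z)=z-1-\log z$ for $z>0$, with $\psi(z)=+\infty$ otherwise. Define $H_K(\tau)$ and $\mathcal S_K(\tau)$ as in Section 2, replacing $(\mathbf T,\boldsymbol\delta,\mathbf R,\mathbf g,\phi)$ with $(\mathbf T_0,\boldsymbol\delta_0,\mathbf T_0^{1/2},\mathbf T_0^{1/2}\boldsymbol\delta_0,\psi)$.

**Theorem 3** *Let $\boldsymbol\Delta_1$ and $\boldsymbol\Delta_2$ be positive definite, and let $\tau$ range over $\mathbb R\cup\{\infty\}$.*

*(i) For every $f\in(0,1)$,*

$$
\max_{\mathcal S\in\mathcal G_{(d,p)}}C_f(\mathcal S)=C_f(\mathbb R^p)-\frac12\min_{\gamma,\tau}\{\psi(\gamma)+H_\gamma(\tau)\},
$$

*where $1\le\gamma\le1+\operatorname{tr}\phi(\mathbf T)$. If $(\hat\gamma,\hat\tau)$ attains the minimum, then $\boldsymbol\Delta^{-1/2}\mathcal S_{\hat\gamma}(\hat\tau)$ attains the maximum.*

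*(ii) For the Kullback–Leibler divergence,*

$$
\max_{\mathcal S\in\mathcal G_{(d,p)}}K(\mathcal S)=K(\mathbb R^p)-\frac12\min_\tau H_K(\tau).
$$

*If $\hat\tau$ attains the minimum, then $\boldsymbol\Delta_2^{-1/2}\mathcal S_K(\hat\tau)$ attains the maximum.*

Thus, for given moments and a given $f$, the LAD and Chernoff reductions belong to the same family. LAD fixes the scale $\gamma$ of the border, while the Chernoff criterion optimizes it.

## 5 Three or More Populations

It is natural to look for a similar solution with more borders when $h\ge3$. The next theorem shows that no such solution can be computed in polynomial time unless P = NP.

**Theorem 4** *There is an absolute constant $c>0$ such that, for each fixed $h\ge3$, the following problem is NP-hard: given rational data and a dimension $d$, compute $\hat L_d$ to within an additive error $cnd/h$. This remains true when the samples have equal sizes, equal means and nonsingular covariance matrices.*

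Since (1) can be evaluated at any rational basis, it is also NP-hard to find a subspace whose log likelihood is that close to the maximum.

In the proof, two populations confine the maximizer to a small neighborhood of the coordinate subspaces. The remaining covariance matrix then poses the problem of finding its largest principal minor. The reduction from independent sets to principal minors is due to Ko, Lee and Queyranne (1995), and Çivril and Magdon-Ismail (2013) proved that problem hard to approximate within an exponential factor. Lai, Lim and Ye (2024) proved hardness for general quadratic objectives on Grassmann manifolds. Theorem 4 concerns the particular objective (1), with a fixed number of populations.

## 6 Discussion

For a binary response with nonsingular sample covariance matrices, LAD no longer needs iteration on a Grassmann manifold or a starting value. Theorems 2 and 4, with Proposition 3, place the boundary of worst-case tractability between two populations and three.

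These results have limits. The instances in Theorem 4 have growing $d$ and badly conditioned covariance matrices. The theorem does not say that iteration from a consistent estimator fails on data that follow the model. Theorem 3 optimizes distances and error exponents, not the misclassification probability for a single observation, and we do not know whether that probability admits a similar solution. Finally, Proposition 3 is a complexity guarantee, and we have not compared implementations numerically.

## A Appendix: Proofs and Justifications

We use three standard facts. First, let $\mathbf M>0$, let $\boldsymbol\eta$ be an orthonormal basis matrix for $\mathcal S$, and let $\boldsymbol\eta_0$ be any basis matrix for $\mathcal S^\perp$. Jacobi's identity, which Cook and Forzani (2009) also use, states that

$$
\frac{|\boldsymbol\eta^T\mathbf M\boldsymbol\eta|}{|\mathbf M|}=\frac{|\boldsymbol\eta_0^T\mathbf M^{-1}\boldsymbol\eta_0|}{|\boldsymbol\eta_0^T\boldsymbol\eta_0|}. \tag{6}
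$$

Second, the inertia of a symmetric matrix is the sum of the inertias of a nonsingular leading block and its Schur complement. Third, restricting a quadratic form to a subspace cannot increase its number of positive eigenvalues or its number of negative eigenvalues.

### A.1 Proof of Proposition 1

Let $\boldsymbol\rho\in\mathbb R^{p\times q}$ be an orthonormal basis matrix for $\mathbf R^{-1}\mathcal S^\perp$. Then $\boldsymbol\eta_0=\mathbf R\boldsymbol\rho$ is a basis matrix for $\mathcal S^\perp$. Put $V=|\boldsymbol\eta_0^T\boldsymbol\eta_0|$. Since $\mathbf R\mathbf T^{-1}\mathbf R=\mathbf I-\mathbf T$ and $\mathbf R(\mathbf I-\mathbf T)^{-1}\mathbf R=\mathbf T$, identity (6) gives

$$
\frac{|\mathbf T_{\mathcal S}|}{|\mathbf T|}=\frac{|\boldsymbol\rho^T(\mathbf I-\mathbf T)\boldsymbol\rho|}{V},\qquad
\frac{|\mathbf I-\mathbf T_{\mathcal S}|}{|\mathbf I-\mathbf T|}=\frac{|\boldsymbol\rho^T\mathbf T\boldsymbol\rho|}{V}. \tag{7}
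$$

The determinant formula for a rank-one update gives

$$
\frac{\gamma_{\mathcal S}}{\gamma}=\frac{|\boldsymbol\eta_0^T(\mathbf I-\boldsymbol\delta\boldsymbol\delta^T/\gamma)\boldsymbol\eta_0|}{V}=\frac{|\boldsymbol\rho^T(\mathbf R^2-\mathbf g\mathbf g^T)\boldsymbol\rho|}{V}. \tag{8}
$$

Suppose first that $\tau$ is finite. Write $\mathbf B=\mathbf B(\tau)$, and let $\mathcal E$ be the span of the $q+1$ discarded eigenvectors. If $(\mathbf v^T,s)^T$ is retained, then $\mathbf R^{-1}\mathbf v\in\mathcal S$, so $\boldsymbol\rho^T\mathbf v=0$. Hence the columns of $(\boldsymbol\rho^T,0)^T$ are an orthonormal basis for a hyperplane of $\mathcal E$.

The matrices $\mathbf I-\mathbf T$, $\mathbf T$ and $\mathbf R^2-\mathbf g\mathbf g^T$ are the leading $p\times p$ blocks of $\mathbf I-\mathbf B$, $\mathbf B$ and $\mathbf B(\mathbf I-\mathbf B)$. The three determinants involving $\boldsymbol\rho$ in (7) and (8) are therefore the determinants of these three forms on that hyperplane.

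If $\tau=\infty$, let $\mathcal E$ be the span of the discarded eigenvectors of $\mathbf T$. Again $\boldsymbol\rho$ spans a hyperplane of $\mathcal E$. Now $\boldsymbol\rho^T\mathbf g=0$, because $\boldsymbol\delta\in\mathcal S$. The same description of the three determinants then holds with $\mathbf T$ in place of $\mathbf B$.

In either case, let $(\nu_j)_{j\in J}$ be the coordinates in the eigenbasis of a unit normal to the hyperplane within $\mathcal E$. Put

$$
\pi_1=\prod_{j\in J}z_j,\qquad \pi_2=\prod_{j\in J}(1-z_j),\qquad
u_1=\sum_{j\in J}\frac{\nu_j^2}{z_j},\qquad u_2=\sum_{j\in J}\frac{\nu_j^2}{1-z_j}.
$$

Apply (6) within $\mathcal E$, and use $1/\{z(1-z)\}=1/z+1/(1-z)$. This gives

$$
|\boldsymbol\rho^T(\mathbf I-\mathbf T)\boldsymbol\rho|=\pi_2u_2,\qquad
|\boldsymbol\rho^T\mathbf T\boldsymbol\rho|=\pi_1u_1,\qquad
|\boldsymbol\rho^T(\mathbf R^2-\mathbf g\mathbf g^T)\boldsymbol\rho|=\pi_1\pi_2(u_1+u_2). \tag{9}
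$$

In particular $\gamma_{\mathcal S}>0$. Let $e_f=f\log f+(1-f)\log(1-f)$ and $\zeta=u_2/(u_1+u_2)$. When (7)–(9) are substituted into (2), the terms in $V$ cancel, and

$$
\begin{aligned}
\ell(\mathcal S)&=qe_f-\log\{\pi_1\pi_2(u_1+u_2)\}+f\log(\pi_2u_2)+(1-f)\log(\pi_1u_1)\\
&=qe_f-f\log\pi_1-(1-f)\log\pi_2+f\log\zeta+(1-f)\log(1-\zeta)\\
&=\sum_{j\in J}\phi(z_j)-\phi(\zeta).
\end{aligned}
$$

The proposition follows because $\phi(\zeta)\ge0$. ∎

### A.2 Proof of Proposition 2

We may assume that $\gamma_{\mathcal S}>0$. Put $\alpha=\gamma-\|\boldsymbol\delta\|^2$, so that $\gamma_{\mathcal S}=\alpha+\|\boldsymbol\delta_{\mathcal S}\|^2$.

*Step 1: A bordered matrix for $\mathcal S$.* For $t\in\mathbb R$ define

$$
\mathbf B_{\mathcal S}=\begin{pmatrix}\mathbf T_{\mathcal S}&\mathbf g_{\mathcal S}\\ \mathbf g_{\mathcal S}^T&\tau_{\mathcal S}\end{pmatrix},\qquad
\mathbf g_{\mathcal S}=\Big\{\frac{\mathbf T_{\mathcal S}(\mathbf I-\mathbf T_{\mathcal S})}{\gamma_{\mathcal S}}\Big\}^{1/2}\boldsymbol\delta_{\mathcal S},\qquad
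\tau_{\mathcal S}=\frac{t+\boldsymbol\delta_{\mathcal S}^T(\mathbf I-\mathbf T_{\mathcal S})\boldsymbol\delta_{\mathcal S}}{\gamma_{\mathcal S}}.
$$

The same definition for the whole space $\mathbb R^p$, with the same $t$, gives a matrix $\mathbf B=\mathbf B(\tau)$ of the form (3). In general $\mathbf B_{\mathcal S}$ is not a restriction of $\mathbf B$. Let $w_0\le\dots\le w_d$ be the eigenvalues of $\mathbf B_{\mathcal S}$, and let $z_0\le\dots\le z_p$ be those of $\mathbf B$.

Put $F_{\mathcal S}(z)=\boldsymbol\delta_{\mathcal S}^T(\mathbf T_{\mathcal S}-z\mathbf I)^{-1}\boldsymbol\delta_{\mathcal S}$, and write $F$ for the same function for $\mathbb R^p$. Apply the identity

$$
\frac{\lambda(1-\lambda)}{\lambda-z}=\frac{z(1-z)}{\lambda-z}+1-\lambda-z
$$

to each eigenvalue $\lambda$ of $\mathbf T_{\mathcal S}$. It shows that the Schur complement of the leading block of $\mathbf B_{\mathcal S}-z\mathbf I$ is

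$$
\gamma_{\mathcal S}^{-1}\{t-\alpha z-z(1-z)F_{\mathcal S}(z)\}. \tag{10}
$$

Taking $z=0$ and $z=1$ gives

$$
|\mathbf B_{\mathcal S}|=\frac{t\,|\mathbf T_{\mathcal S}|}{\gamma_{\mathcal S}},\qquad
|\mathbf I-\mathbf B_{\mathcal S}|=\frac{(\alpha-t)\,|\mathbf I-\mathbf T_{\mathcal S}|}{\gamma_{\mathcal S}}. \tag{11}
$$

Formulas (10) and (11) also hold for $\mathbb R^p$.

*Step 2: The corner entry cancels.* Assume that $t\notin\{0,\alpha\}$. For $z\ne0,1$ let

$$
\bar\phi(z)=f\log\frac{f}{|z|}+(1-f)\log\frac{1-f}{|1-z|}.$$

This function equals $\phi$ on $(0,1)$. It increases on $(-\infty,0)$ and decreases on $(1,\infty)$. By (11),

$$
\sum_{j=0}^d\bar\phi(w_j)=\operatorname{tr}\phi(\mathbf T_{\mathcal S})+\log\gamma_{\mathcal S}+f\log\frac f{|t|}+(1-f)\log\frac{1-f}{|\alpha-t|}.
$$

Subtracting this from the corresponding identity for $\mathbb R^p$ gives

$$
\ell(\mathcal S)=\sum_{j=0}^p\bar\phi(z_j)-\sum_{j=0}^d\bar\phi(w_j). \tag{12}
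$$

By Cauchy interlacing, only the smallest eigenvalue of either bordered matrix can be nonpositive, and only the largest can be at least one. It follows from (11) that

$$
\operatorname{sign}w_0=\operatorname{sign}z_0=\operatorname{sign}t,\qquad
\operatorname{sign}(1-w_d)=\operatorname{sign}(1-z_p)=\operatorname{sign}(\alpha-t). \tag{13}
$$

*Step 3: Eigenvalues inside $(0,1)$.* Let $z\in(0,1)$ be an eigenvalue of neither $\mathbf T$ nor $\mathbf T_{\mathcal S}$, and put

$$
\mathbf N(z)=\begin{pmatrix}\mathbf T-z\mathbf I&\boldsymbol\delta\\ \boldsymbol\delta^T&\dfrac{t-\alpha z}{z(1-z)}\end{pmatrix}.
$$

Its leading block is that of $\mathbf B-z\mathbf I$. By (10), the two Schur complements differ by a positive factor. Thus $\mathbf N(z)$ and $\mathbf B-z\mathbf I$ have the same inertia. For the same reason, the restriction of $\mathbf N(z)$ to $\mathcal S\times\mathbb R$ has the inertia of $\mathbf B_{\mathcal S}-z\mathbf I$.

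Consequently $\mathbf B$ has at least as many eigenvalues below $z$ as $\mathbf B_{\mathcal S}$ has, and at least as many above $z$. Letting $z$ approach $w_j$ from each side, we obtain

$$
z_j\le w_j\le z_{j+q}\qquad\text{whenever }0<w_j<1. \tag{14}
$$

*Step 4: Eigenvalues outside $(0,1)$.* For $z<0$,

$$
F_{\mathcal S}(z)=\max_{\mathbf v\in\mathcal S}\{2\mathbf v^T\boldsymbol\delta-\mathbf v^T(\mathbf T-z\mathbf I)\mathbf v\}\le F(z).
$$

Suppose that $z_0<0$. The Schur complement for $\mathbf B$ vanishes at $z=z_0$. Since $-z_0(1-z_0)>0$, expression (10) is nonpositive there. Hence $\mathbf B_{\mathcal S}-z_0\mathbf I$ is not positive definite, and $w_0\le z_0<0$.

For $z>1$, the same variational argument applied to $z\mathbf I-\mathbf T$ gives $F_{\mathcal S}(z)\ge F(z)$. If $z_p>1$, then (10) is nonnegative at $z_p$, and so $w_d\ge z_p>1$. Together with (13) and the monotonicity of $\bar\phi$, this proves

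$$
\bar\phi(w_0)\le\bar\phi(z_0)\ \text{ if }w_0<0,\qquad
\bar\phi(w_d)\le\bar\phi(z_p)\ \text{ if }w_d>1. \tag{15}
$$

*Step 5: The choice of $t$.* Suppose for now that $f$ is not an eigenvalue of $\mathbf T_{\mathcal S}$, and that

$$
t=\alpha f+f(1-f)F_{\mathcal S}(f) \tag{16}
$$

is neither $0$ nor $\alpha$. For this $t$, expression (10) vanishes at $z=f$. Thus $w_k=f$ for some $k$, and $\bar\phi(w_k)=0$.

Let $j<k$. Either $j=0$ and $w_0<0$, or else $0<z_j\le w_j\le f$ by (13) and (14). In both cases $\bar\phi(w_j)\le\bar\phi(z_j)$, by (15) in the first case and because $\phi$ decreases on $(0,f]$ in the second.

Let $j>k$. Either $j=d$ and $w_d>1$, or else $f\le w_j\le z_{j+q}<1$. In both cases $\bar\phi(w_j)\le\bar\phi(z_{j+q})$.

The eigenvalues of $\mathbf B$ not used in these comparisons are $z_k,\dots,z_{k+q}$. They lie in $(0,1)$. Indeed, $z_0$ is among them only if $w_0=f$, and $z_p$ only if $w_d=f$, and then (13) applies. It follows from (12) that

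$$
\ell(\mathcal S)\ge\sum_{j=k}^{k+q}\phi(z_j)\ge H(\tau). \tag{17}
$$

*Step 6: The exceptional values of $f$.* Hold $\mathbf T$, $\boldsymbol\delta$, $\gamma$ and $\mathcal S$ fixed. The family $\mathbf B(\tau)$ then does not depend on $f$. The right side of (16) is a rational function of $f$ that is asymptotic to $\gamma_{\mathcal S}f$ at infinity, so it is not constant. Step 5 therefore excludes only finitely many values of $f$.

Given an excluded value, take admissible values $f_m\to f$, and let $\phi_m$ and $\ell_m$ be the corresponding functions. Then $\ell_m(\mathcal S)\to\ell(\mathcal S)$. For each $m$, (17) supplies $q+1$ eigenvalues of some $\mathbf B(\tau_m)$ whose values of $\phi_m$ sum to at most $\ell_m(\mathcal S)$. These eigenvalues stay in a fixed compact subset of $(0,1)$, on which $\phi_m\to\phi$ uniformly. Hence $H(\tau_m)\le\ell(\mathcal S)+o(1)$. ∎

### A.3 Proof of Proposition 3

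Since $n\le b$, it suffices to find $\mathcal S$ with $\ell(\mathcal S)\le\min H+\epsilon$ and then rescale $\epsilon$. Below, "polynomial" refers to $b+\log(1/\epsilon)$. We call a positive number *moderate* if the absolute value of its logarithm is polynomially bounded. We use the standard facts that roots of rational univariate polynomials, and symmetric eigendecompositions, can be approximated to polynomially many bits in polynomial time.

*Localization.* The matrix $\mathbf T$ is similar to the rational matrix $f\tilde{\boldsymbol\Delta}^{-1}\tilde{\boldsymbol\Delta}_1$. By (4), its characteristic polynomial and the function

$$
\Psi(z)=z+\mathbf g^T(\mathbf T-z\mathbf I)^{-1}\mathbf g
$$

have rational coefficients of polynomial length. The eigenvalues of $\mathbf T$ and $\mathbf I-\mathbf T$ are therefore moderate, and $\min H\le H(\infty)\le\operatorname{tr}\phi(\mathbf T)$ is polynomially bounded.

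Let $z_0(\tau)\le\dots\le z_p(\tau)$ be the eigenvalues of $\mathbf B(\tau)$. For $k=0,\dots,d$ put

$$
P_k(\tau)=\prod_{j=k}^{k+q}z_j(\tau),\qquad Q_k(\tau)=\prod_{j=k}^{k+q}\{1-z_j(\tau)\}.
$$

By interlacing, this block of eigenvalues lies in $(0,1)$ exactly when $P_k>0$ and $Q_k>0$. Since $\phi$ is convex, the discarded eigenvalues may be taken to be consecutive. Thus $H=\min_kH_k$, where

$$
H_k=(q+1)e_f-f\log P_k-(1-f)\log Q_k
$$

if both products are positive, and $H_k=\infty$ otherwise.

Because $f$ and $1-f$ are at least $1/b$, both products are moderate wherever $H_k\le\min H+1$. Each $z_j(\tau)$ is 1-Lipschitz. Also, taking the Schur complement of the corner entry shows that the eigenvalues in $(0,1)$ approach their limits at rate $O(\|\mathbf g\|^2/|\tau|)$, and $\|\mathbf g\|<1$.

We can therefore fix moderate numbers $\tau_0$, $r$ and $\theta$ in advance with the following property. For some $k$, there is an interval of length $r$ in $[-\tau_0,\tau_0]$ on which

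$$
H_k\le\min H+\epsilon/4,\qquad P_k\ge2\theta,\qquad Q_k\ge2\theta. \tag{18}
$$

*Polynomial approximation.* The spectrum of $\mathbf B(\tau)$ consists of the solutions of $\Psi(z)=\tau$ and possibly some fixed eigenvalues of $\mathbf T$. Let $\mathcal A\subset\mathbb C$ consist of the finite critical values of $\Psi$ and the finite values of $\Psi$ at eigenvalues of $\mathbf T$. This set has at most $3p$ points, and they can be approximated in polynomial time.

On a disc that is centered on the real line and avoids $\mathcal A$, the inverse branches of $\Psi$ are analytic and do not meet the fixed eigenvalues. Each ordered eigenvalue $z_j(\tau)$ therefore extends analytically to the disc. The extension is an eigenvalue of $\mathbf B(\tau)$, so its modulus is at most $|\tau|+2$.

Remove from $[-\tau_0,\tau_0]$ intervals of a common moderate length around the real parts of the points of $\mathcal A$, with total length less than $r/2$. Dyadic subdivision covers what remains with polynomially many intervals, each having length at most half its distance from those real parts.

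For each such interval, $P_k$ and $Q_k$ are analytic on the concentric disc whose radius is twice the length of the interval, and they have a moderate upper bound there. Chebyshev interpolation then converges at a fixed geometric rate (Trefethen, 2013, Thm. 8.2). So we can compute rational polynomials $\hat P$ and $\hat Q$ of polynomial degree whose uniform errors on the interval are at most $\theta\epsilon/100$.

*Optimization.* On each interval and for each $k$, maximize $\hat P^f\hat Q^{1-f}$ subject to $\hat P\ge\theta$ and $\hat Q\ge\theta$. It suffices to examine the endpoints and the real roots of

$$
\hat P-\theta,\qquad \hat Q-\theta,\qquad f\hat P'\hat Q+(1-f)\hat P\hat Q',
$$

omitting any of these that vanishes identically. Some point satisfying (18) was not removed. After rounding, the best point found is therefore a rational $\tau$ with $H_k(\tau)\le\min H+\epsilon/2$.

Finally, compute an approximate orthonormal eigenbasis of $\mathbf B(\tau)$. Rotate the $q+1$ vectors of the chosen block so that $q$ of them have last coordinate zero to working precision. Their first $p$ coordinates give the matrix $\boldsymbol\rho$ of Section A.1, and we take $\mathcal S=\operatorname{span}(\mathbf R\boldsymbol\rho)^\perp$. The determinants in (9) are moderate, as are the eigenvalues of $\mathbf R$ and $\tilde{\boldsymbol\Delta}$. Polynomially many bits of working precision thus make the bound of Proposition 1 hold to within $\epsilon/2$, including the return to the original scale. ∎

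### A.4 Proof of Theorem 3

*(i)* Evaluating the normal integral gives

$$
2C_f(\boldsymbol\Delta^{-1/2}\mathcal S)=\|\boldsymbol\delta_{\mathcal S}\|^2+\operatorname{tr}\phi(\mathbf T_{\mathcal S}).
$$

With $r=\|\mathbf Q_{\mathcal S}\boldsymbol\delta\|^2$, twice the loss in Chernoff distance is therefore

$$
r+\operatorname{tr}\phi(\mathbf T)-\operatorname{tr}\phi(\mathbf T_{\mathcal S}). \tag{19}
$$

For $\gamma>r$,

$$
\psi(\gamma)+\log\frac{\gamma}{\gamma-r}=r+\psi(\gamma-r)\ge r,
$$

with equality at $\gamma=1+r$. Hence (19) equals $\min_{\gamma\ge1}\{\psi(\gamma)+\ell_\gamma(\mathcal S)\}$, where $\ell_\gamma$ is the loss (2). Interchanging the minima over $\mathcal S$ and $\gamma$, and applying Theorem 1, gives the formula and the maximizing subspace.

It remains to check the range of $\gamma$. Since $\phi$ is convex and nonnegative, $0\le\operatorname{tr}\phi(\mathbf T_{\mathcal S})\le\operatorname{tr}\phi(\mathbf T)$. Thus (19) is always at least $r$, and it is at most $\operatorname{tr}\phi(\mathbf T)$ for a subspace containing $\boldsymbol\delta$. An optimal subspace consequently has $r\le\operatorname{tr}\phi(\mathbf T)$.

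*(ii)* Twice the loss in Kullback–Leibler divergence at $\boldsymbol\Delta_2^{-1/2}\mathcal S$ is

$$
\ell_K(\mathcal S)=\|\mathbf Q_{\mathcal S}\boldsymbol\delta_0\|^2+\operatorname{tr}\psi(\mathbf T_0)-\operatorname{tr}\psi\{(\mathbf T_0)_{\mathcal S}\}.
$$

For small $f$, apply Section 2 with

$$
\mathbf T=f\mathbf T_0,\qquad \boldsymbol\delta=f^{1/2}(\mathbf I-\mathbf T)^{-1/2}\boldsymbol\delta_0,\qquad\gamma=1.
$$

Then $\mathbf g=f\mathbf T_0^{1/2}\boldsymbol\delta_0$, so $\mathbf B(f\tau)/f$ is exactly the bordered matrix that defines $H_K(\tau)$. For $0<z<1/f$,

$$
\frac{\phi(fz)}f=-\log z-\frac{1-f}f\log\Big\{1-\frac{f(z-1)}{1-f}\Big\}\ge\psi(z).
$$

As $f\to0$, the left side tends to $\psi(z)$ uniformly on compact subsets of $(0,\infty)$. Hence $\ell/f\to\ell_K$ uniformly on $\mathcal G_{(d,p)}$. Proposition 2 and the last inequality give $\ell(\mathcal S)/f\ge\min H_K$. In the limit, $\ell_K(\mathcal S)\ge\min H_K$ for every $\mathcal S$.

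Conversely, $(\mathbf I-\mathbf T)^{-1/2}\mathcal S_K(\hat\tau)$ is a candidate at $f\hat\tau$, and its discarded eigenvalues lie in $(0,1)$ for small $f$. Apply Proposition 1, divide by $f$ and let $f\to0$. This gives $\ell_K\{\mathcal S_K(\hat\tau)\}\le H_K(\hat\tau)$. ∎

### A.5 Proof of Theorem 4

We use the following result of Berman and Karpinski (1999). There is a constant $c_0>0$ such that, given a graph of maximum degree three and an integer $d$, it is NP-hard to distinguish between these two cases:

(a) the graph has an independent set of size $d$;

(b) every independent set has fewer than $(1-c_0)d$ vertices.

We may assume that the number $p$ of vertices is large and that $1\le d<p$.

*The data.* Let $\mathbf A$ be the adjacency matrix and put $\mathbf C=\mathbf I_p+\mathbf A/4$. The eigenvalues of $\mathbf C$ lie in $[1/4,7/4]$. Set

$$
\kappa=(1+3p)^{4p},\qquad M=\kappa^2,\qquad \theta=M^{-p-1},\qquad \mathbf D=\operatorname{diag}(M^2,M^4,\dots,M^{2p}).
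$$

Each sample has $8p$ observations. It consists of the vectors listed below, where $\mathbf e_i$ is the $i$th coordinate vector, together with as many zero vectors as needed.

- Sample 1 contains $\pm2\theta M^i\mathbf e_i$ for $i=1,\dots,p$.
- Sample 2 contains $\pm2\theta M^{-i}\mathbf e_i$ for $i=1,\dots,p$.
- Every other sample contains $\pm(\mathbf e_i+\mathbf e_j)$ for each edge $ij$, and $4-\deg(i)$ copies of the pair $\pm\mathbf e_i$ for each vertex $i$.

These data have length polynomial in $p$. All sample means are zero, and

$$
p\tilde{\boldsymbol\Delta}_1=\theta^2\mathbf D,\qquad p\tilde{\boldsymbol\Delta}_2=\theta^2\mathbf D^{-1},\qquad p\tilde{\boldsymbol\Delta}_y=\mathbf C\quad(y\ge3).
$$

Thus $hp\tilde{\boldsymbol\Sigma}=(h-2)\mathbf C+\theta^2(\mathbf D+\mathbf D^{-1})$, and $\theta^2(\mathbf D+\mathbf D^{-1})\le8M^{-2}\mathbf C$. Substitution into (1) gives

$$
(2/n)L_d(\mathcal S)=a+\Gamma(\mathcal S)/h+e(\mathcal S),\qquad 0\le e(\mathcal S)\le8d/M^2. \tag{20}
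$$

Here $a$ is an explicit constant that does not depend on $\mathcal S$, and

$$
\Gamma(\mathcal S)=2\log|\boldsymbol\eta^T\mathbf C\boldsymbol\eta|-\log|\boldsymbol\eta^T\mathbf D\boldsymbol\eta|-\log|\boldsymbol\eta^T\mathbf D^{-1}\boldsymbol\eta|.
$$

The value of $\Gamma$ does not depend on the basis chosen.

*Reduction to principal minors.* For a set $I$ of $d$ vertices, let $\mathbf C_I$ be the corresponding principal submatrix. At the coordinate subspace indexed by $I$ we have $\Gamma=2\log|\mathbf C_I|$.

For a general $\mathcal S$, let $I$ index a $d\times d$ minor of a basis matrix that is largest in absolute value. Normalize the basis so that those rows form the identity. Then $\boldsymbol\eta=\boldsymbol\eta_I+\mathbf U$, where $\boldsymbol\eta_I$ is the coordinate basis and $\mathbf U$ vanishes in the rows $I$. Index the columns by $I$. Up to sign, $U_{ji}$ is the minor obtained by replacing $i\in I$ with $j\notin I$. Hence $|U_{ji}|\le1$, and the Frobenius norm $x=\|\mathbf U\|_F$ is at most $p$.

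In the Cauchy–Binet expansions, keep only $I$ and the sets that differ from it by one exchange. This gives

$$
|\boldsymbol\eta^T\mathbf D\boldsymbol\eta|\,|\boldsymbol\eta^T\mathbf D^{-1}\boldsymbol\eta|
\ge\Big(1+\sum_{i\in I,\,j\notin I}U_{ji}^2M^{2(j-i)}\Big)\Big(1+\sum_{i\in I,\,j\notin I}U_{ji}^2M^{2(i-j)}\Big)
\ge1+M^2x^2.
$$

The eigenvalue bounds on $\mathbf C$ imply $\|\mathbf C^{1/2}\boldsymbol\eta\mathbf v\|\le(1+3x)\|\mathbf C^{1/2}\boldsymbol\eta_I\mathbf v\|$ for every $\mathbf v$. Therefore

$$
|\boldsymbol\eta^T\mathbf C\boldsymbol\eta|^2\le(1+3x)^{4d}|\mathbf C_I|^2.
$$

By convexity on $[0,p]$, followed by the arithmetic–geometric mean inequality,

$$
(1+3x)^{4d}\le1+\kappa x\le1+M^2x^2+\kappa^{-2}.
$$

Combining the last three displays gives $\Gamma(\mathcal S)\le2\log|\mathbf C_I|+\kappa^{-2}$. Consequently

$$
0\le\max_{\mathcal S}\Gamma(\mathcal S)-2\max_{|I|=d}\log|\mathbf C_I|\le\kappa^{-2}. \tag{21}
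$$

*The gap.* In case (a), some $\mathbf C_I$ is the identity, so $\max\Gamma\ge0$.

In case (b), take any set $I$ of $d$ vertices and a maximal matching within it. The unmatched vertices of $I$ are independent, so the matching has more than $c_0d/2$ edges. Fischer's inequality bounds $|\mathbf C_I|$ by the product of the determinants of its diagonal blocks. Taking the matched pairs and the unmatched vertices as blocks gives $|\mathbf C_I|\le(15/16)^{c_0d/2}$. By (21),

$$
\max\Gamma\le-c_0d\log(16/15)+\kappa^{-2}.
$$

By (20), the possible values of $\hat L_d-na/2$ in the two cases are separated by at least

$$
\frac{nd}{2h}\{c_0\log(16/15)-o(1)\}
$$

as $p\to\infty$. With $c=c_0\log(16/15)/5$, an approximation to $\hat L_d$ within $cnd/h$ therefore distinguishes (a) from (b). ∎

## References

Anderson, T. W. and Bahadur, R. R. (1962). Classification into two multivariate normal distributions with different covariance matrices. *Annals of Mathematical Statistics* **33**, 420–431.

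Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. In *Automata, Languages and Programming*, Lecture Notes in Computer Science **1644**, 200–209. Berlin: Springer.

Çivril, A. and Magdon-Ismail, M. (2013). Exponential inapproximability of selecting a maximum volume sub-matrix. *Algorithmica* **65**, 159–176.

Cook, R. D. and Forzani, L. (2009). Likelihood-based sufficient dimension reduction. *Journal of the American Statistical Association* **104**, 197–208.

Dwivedi, A., Wang, S. and Tajer, A. (2022). Discriminant analysis under $f$-divergence measures. *Entropy* **24**, 188.

Fukunaga, K. (1990). *Introduction to Statistical Pattern Recognition*, second ed. Boston: Academic Press.

Golub, G. H. (1973). Some modified matrix eigenvalue problems. *SIAM Review* **15**, 318–334.

Hauser, R. A., Eftekhari, A. and Matzinger, H. F. (2018). PCA by determinant optimization has no spurious local optima. arXiv:1803.04049.

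Kadota, T. T. and Shepp, L. A. (1967). On the best finite set of linear observables for discriminating two Gaussian signals. *IEEE Transactions on Information Theory* **13**, 278–284.

Ko, C.-W., Lee, J. and Queyranne, M. (1995). An exact algorithm for maximum entropy sampling. *Operations Research* **43**, 684–691.

Kumar, N. and Andreou, A. G. (1998). Heteroscedastic discriminant analysis and reduced rank HMMs for improved speech recognition. *Speech Communication* **26**, 283–297.

Lai, Z., Lim, L.-H. and Ye, K. (2024). Grassmannian optimization is NP-hard. arXiv:2406.19377.

Loog, M. and Duin, R. P. W. (2004). Linear dimensionality reduction via a heteroscedastic extension of LDA: The Chernoff criterion. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **26**, 732–739.

Nenadic, Z. (2007). Information discriminant analysis: Feature extraction with an information-theoretic objective. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **29**, 1394–1407.

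Peterson, D. W. and Mattson, R. L. (1966). A method of finding linear discriminant functions for a class of performance criteria. *IEEE Transactions on Information Theory* **12**, 380–387.

Rueda, L. and Herrera, M. (2008). Linear dimensionality reduction by maximizing the Chernoff distance in the transformed space. *Pattern Recognition* **41**, 3138–3152.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. Philadelphia: SIAM.
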